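# Minimax Rates of Spectral Algorithms under Covariate Shift with Arbitrary Density Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance-weighted spectral algorithms are a standard tool for kernel regression when training and test inputs have different distributions. For regularity $r\ge 1/2$, capacity exponent $\beta$, and a density ratio satisfying a Bernstein-type condition, Fan, Guo and Shi obtained the rate $n^{-r/(2r+\beta)+\epsilon}$ by clipping the weights. We show that for $\beta<1$ the minimax rate under their assumptions is exactly $(\log n/n)^{r/(2r+\beta)}$, and that clipped, normalized and unmodified weights all attain it. We then remove the condition on the density ratio. For every bound on its tail we determine the minimax rate, up to constants that do not depend on the tail. The rate is attained by a spectral algorithm that assigns weight removed by clipping to its own fitted values. If the ratio has only a moment of order $q<1$ under the test distribution, the minimax rate stops improving at $r=\frac{3+q}{2(1-q)}$. This saturation affects every estimator, even one that knows the density ratio exactly.

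## 1. Introduction and Main Results

Classical learning theory evaluates a predictor on the distribution that generated its training data. Under covariate shift, the input distribution changes between training and testing, while the conditional distribution of the output stays fixed. The usual correction weights each observation by the density ratio (Shimodaira, 2000). When this ratio is unbounded, a few observations receive very large weights, and these are commonly clipped. This paper determines how much accuracy an unbounded ratio must cost, and gives algorithms that lose no more.

Let $\mathcal X$ be a compact metric space and $K$ a Mercer kernel on it, scaled so that $K(x,x)\le1$. Write $K_x=K(x,\cdot)$, and let $(\mathcal H_K,\|\cdot\|_K)$ be the reproducing kernel Hilbert space. Denote the training and test marginals by $P$ and $Q$. We assume $Q\ll P$, with known density ratio $w=dQ/dP$.

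The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from $\rho(y|x)P(dx)$, and $|y|\le M$ almost surely. The goal is to estimate $f_\rho(x)=\int y\,d\rho(y|x)$ in the norm $\|\cdot\|_Q$ of $L^2(Q)$.

**Definition 1.** A family $g_\lambda:[0,\infty)\to\mathbb R$, $\lambda>0$, is a *filter function* with qualification $\nu_g\ge1/2$ if there are constants $b,\gamma_\nu\ge1$ such that, for all $u\ge0$ and $0<\nu\le\nu_g$,
$$|g_\lambda(u)|\le b/\lambda,\qquad |ug_\lambda(u)|\le b,\qquad |1-ug_\lambda(u)|\,u^\nu\le\gamma_\nu\lambda^\nu .$$

Examples are ridge regression, Landweber iteration and the spectral cutoff $u^{-1}\mathbf 1_{\{u\ge\lambda\}}$. A filter specified only for $u,\lambda\le U$ is extended by using the cutoff elsewhere.

For a weight function $\varphi\ge0$, the weighted spectral algorithm is
$$f^{\varphi}_{\mathbf z,\lambda}=g_\lambda(T[\varphi])\,Y[\varphi],\qquad T[\varphi]=\frac1n\sum_{i=1}^n\varphi(x_i)K_{x_i}\otimes K_{x_i},\qquad Y[\varphi]=\frac1n\sum_{i=1}^n\varphi(x_i)y_iK_{x_i}.$$
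Besides $\varphi=w$, we consider the clipped weight $\hat w=\min\{w,D\}$ and the normalized weight $\bar w=w/(\frac1n\sum_iw(x_i))$.

Let $Lf=\int f(x)K_x\,dQ(x)$ be the integral operator, acting on $L^2(Q)$ or on $\mathcal H_K$. The first three assumptions are those of Fan, Guo and Shi (2025).

**Assumption 1.** $f_\rho=L^ru_\rho$ with $1/2\le r\le\nu_g$ and $\|u_\rho\|_Q\le R$.

Put $s=r-1/2$. Equivalently, $f_\rho$ agrees $Q$-almost everywhere with $L^sv_\rho$ for some $v_\rho$ with $\|v_\rho\|_K\le R$. We identify $f_\rho$ with this element of $\mathcal H_K$.

**Assumption 2.** For some $0<\beta\le1$ and $C_0\ge1$, we have $\mathcal N(\lambda):=\operatorname{Tr}((\lambda I+L)^{-1}L)\le C_0\lambda^{-\beta}$ for all $\lambda>0$.

**Assumption 3.** For some $0<\alpha\le1$ and $C,\sigma>0$, and all integers $p\ge2$,
$$\Big(\int w^{(p-1)/\alpha}\,dQ\Big)^\alpha\le\tfrac12\,p!\,C^{p-2}\sigma^2 .$$

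Under these assumptions, Fan, Guo and Shi bound the error of the clipped algorithm by $C_\epsilon n^{-r/(2r+\beta)+\epsilon}\log^2(6/\delta)$ with confidence $1-\delta$. Our first result finds the exact rate.

Throughout, $0<\delta<1$ and $\ell=\log(8/\delta)$. We call $\varrho$ a *minimax lower bound* for a family of problems if, for every estimator $\hat f$, some member of the family has $\|\hat f-f_\rho\|_Q\ge\varrho$ with probability at least $1/7$. The estimator may use anything that the members have in common.

**Theorem 1.** *Let Assumptions 1–3 hold and $n\ge3$. Put $n_\beta=n/\log n$ if $\beta<1$, and $n_\beta=n$ if $\beta=1$. Take $\lambda=n_\beta^{-1/(2r+\beta)}$ and $D=\log^2n$.*

*(a) With confidence at least $1-\delta$,*
$$\|f^{\hat w}_{\mathbf z,\lambda}-f_\rho\|_Q\le C'\,n_\beta^{-\frac r{2r+\beta}}\,\ell^{3/2},$$
*where $C'$ is independent of $n$ and $\delta$.*

*(b) The same bound holds for $f^{w}_{\mathbf z,\lambda}$ and $f^{\bar w}_{\mathbf z,\lambda}$ with confidence at least $1-\delta-\pi_n$, where $\pi_n=O(n^{-k})$ for every $k$.*

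*(c) For every $\beta<1$ and $\alpha\in(0,1]$ there are $\mathcal X,K,P,Q$, independent of $n$, that satisfy Assumptions 2 and 3 with suitable constants and have the following property. For some $c'>0$ and all $n\ge3$, the number $c'(\log n/n)^{r/(2r+\beta)}$ is a minimax lower bound over the conditional distributions satisfying Assumption 1.*

Assumption 3 requires $w$ to have an exponential moment. We next replace it by a condition that every density ratio satisfies for some $\omega$.

**Assumption 4.** There is a nonincreasing $\omega:(0,1]\to[1,\infty)$ such that $Q(w>\omega(t))\le t$ for all $t\in(0,1]$.

Two quantities determine the rate. The first plays the role of the effective dimension:
$$V(\lambda)=\sum_{1\le j\le\lambda^{-\beta}}\omega(j\lambda),\qquad0<\lambda\le1 .$$
The second measures how accurately the sample determines $L$. It is the solution $\tau_n\in(0,1]$ of
$$\tau_n=\int_0^1\min\Big\{1,\frac{\omega(t)}{n\tau_n}\Big\}\,dt. \tag{1}$$
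The solution exists and is unique because the right side is continuous, nonincreasing in $\tau_n$, and takes values in $(0,1]$.

For $n\ge\omega(1)$, define
$$\psi_n(\lambda)=\max\{\lambda^r,\tau_n\lambda^{1/2}\},\qquad \lambda_n=\min\big\{\lambda\in\{1,\tfrac12,\tfrac14,\dots\}:V(\lambda)\le n\psi_n(\lambda)^2\big\},$$
and set $\mathcal R_n=\psi_n(\lambda_n)$. By Lemma 4 below, up to factors depending only on $r$,
$$\mathcal R_n\asymp\inf_{0<\lambda\le1}\Big\{\lambda^r+\tau_n\lambda^{1/2}+\sqrt{V(\lambda)/n}\Big\}.$$

With heavy tails, controlling the label noise calls for a low clipping level, while estimating $L$ calls for a high one. We therefore use a second level $B\ge0$. Set
$$d=(\min\{w,B\}-D)_+,\qquad \bar d=\frac1n\sum_{i=1}^nd(x_i),\qquad \vartheta=\min\Big\{1,\frac{\lambda}{4b\bar d}\Big\},\qquad\Delta=\vartheta\,T[d],$$
with $\vartheta=1$ if $\bar d=0$. The *spectral algorithm with imputation* returns the solution $f^{\rm imp}_{\mathbf z,\lambda}$ of
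$$f=g_\lambda\big(T[\hat w]+\Delta\big)\big(Y[\hat w]+\Delta f\big). \tag{2}$$
Thus the label $y_i$ receives weight $\hat w(x_i)$, and the fitted value $f(x_i)$ receives weight $\vartheta d(x_i)$. Since $\|\Delta\|\le\lambda/(4b)$, the right side of (2) is a contraction with constant $1/4$, so there is a unique solution. When $B\le D$, it is the clipped estimator.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and let $n\ge\omega(1)$.*

*(a) Take $\lambda=4b\lambda_n$, $D=\omega(\lambda_n)$ and $B=n\tau_n$. With confidence at least $1-\delta$,*
$$\|f^{\rm imp}_{\mathbf z,\lambda}-f_\rho\|_Q\le C'\,\mathcal R_n\,\ell^{3/2},$$
*where $C'$ depends only on $b,\gamma_r,r,M,R,C_0$. If $r\le3/2$, the same bound holds for $f^{\hat w}_{\mathbf z,\lambda}$.*

*(b) Let $C_0\ge2$. For every $\omega,\beta,r,n$ there are a compact metric space, a Mercer kernel and a function $w$ such that $c'\mathcal R_n$ is a minimax lower bound over the problems that have this kernel and this density ratio and satisfy Assumptions 1, 2 and 4. The constant $c'>0$ depends only on $r,M,R$.*

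Our third result gives explicit rates under a single moment condition. For $q>0$, let
$$\beta_q=\max\Big\{\beta+\frac{1-\beta}q,\ \frac1q\Big\},\qquad r_q=\begin{cases}\frac{3+q}{2(1-q)},&q<1,\\ \infty,&q\ge1,\end{cases}\qquad \bar r=\min\{r,r_q\}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose $\int w^q\,dQ\le A$ for some $q>0$ and $A\ge1$.*

*(a) If $q\ge1$, let $\hat f$ be the clipped estimator with $\lambda=n^{-1/(2r+\beta_q)}$ and $D=n\lambda^{r+1/2}$. If $q<1$, let $\hat f$ be the estimator of Theorem 2 with $\omega(t)=(A/t)^{1/q}$. With confidence at least $1-\delta$,*
$$\|\hat f-f_\rho\|_Q\le C'\,n^{-\frac{\bar r}{2\bar r+\beta_q}}\,\ell^{3/2},$$
*where $C'$ is independent of $n$ and $\delta$.*

*(b) If $C_0\ge2$ and $A\ge3$, then $c'n^{-\bar r/(2\bar r+\beta_q)}$ is a minimax lower bound for this class, in the sense of Theorem 2(b).*

**Remark.** Theorem 3 has three regimes.

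| Range | Minimax rate |
|---|---|
| $q\ge1$ | $n^{-r/(2r+\beta+(1-\beta)/q)}$ |
| $q<1$, $r\le r_q$ | $n^{-r/(2r+1/q)}$ |
| $q<1$, $r>r_q$ | $n^{-q(3+q)/(2(1+q)^2)}$ |

Since $\int w\,dQ=\int w^2\,dP$, the range $q<1$ allows weights of infinite variance. For example, when $q=1/2$, no amount of regularity gives a rate faster than $n^{-7/18}$.

Section 2 compares these results with earlier work. Section 3 gives a deterministic error decomposition, and Section 4 proves the theorems.

## 2. Related Work and Discussion

Without covariate shift, the optimal rate is $n^{-r/(2r+\beta)}$ (Caponnetto and De Vito, 2007; Guo, Lin and Zhou, 2017). Gogolashvili et al. (2023) introduced Assumption 3. They obtained $n^{-r/(2r+\beta+\alpha(1-\beta))}$ for weighted kernel ridge regression and showed that clipping improves it.

The closest work is Fan, Guo and Shi (2025), which treats general filters. Besides the clipped rate quoted above, it gives a capacity-independent rate for normalized weights that stops improving at $r=3/2$. Liu and Guo (2025) extend the analysis to $r<1/2$ and to kernels with an embedding property. Their rates for unbounded ratios also lose a factor $n^\epsilon$. Theorem 1 removes this factor and shows that the remaining logarithm is necessary. It also shows that normalized weights do not saturate at $r=3/2$.

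Ma, Pathak and Wainwright (2023) study $r=1/2$, and Feng et al. (2023) extend their results to other losses. For $q=1$ and uniformly bounded eigenfunctions, clipped ridge regression attains $n^{-1/(2+2\beta)}$ up to logarithms. Theorem 3 shows that without an eigenfunction condition the minimax rate is $n^{-1/4}$ for every $\beta$.

More recently, Liu, Fan, Shi and Guo (2026) estimate an unknown ratio that has a moment of order $q>1$, and obtain capacity-independent regression rates. Hou and Xia (2026) study inference with clipped ridge regression. Zamolodtchikov (2026) gives minimax rates for nonparametric regression in terms of a transfer function. These papers do not give the minimax rate under Assumptions 1 and 2.

Pathak, Wainwright and Xiao (2024) characterize the minimax risk over a known ellipsoid when the design distribution is known. The saturation in Theorem 3 lies outside that setting. The ellipsoid in Assumption 1 depends on $L$, which must itself be learned from the sample. If $P$ is known, the saturation disappears, as we show at the end of Section 4.

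Several ingredients come from earlier work. The operator approach follows Bauer, Pereverzev and Rosasco (2007), Guo, Lin and Zhou (2017), and Fan, Guo and Shi (2025). The Hölder step (8) is from Gogolashvili et al. (2023). Replacing heavily weighted labels by predictions is known in off-policy evaluation (Wang, Agarwal and Dudík, 2017; Su et al., 2019) and is related to pseudo-labeling (Wang, 2023). The choice of $B$, and the perturbation of rare inputs in the lower bound, adapt ideas from heavy-tailed mean estimation (Bubeck, Cesa-Bianchi and Lugosi, 2013; Devroye et al., 2016).

Our results have the following limits. We assume that $w$ is known, that $r\ge1/2$, and that tuning may depend on the parameters of the class. The lower bounds are worst-case over kernels, and in Theorems 2 and 3 the hard kernel depends on $n$. Particular kernels may allow faster rates. Finally, we prove that imputation suffices for heavy tails and $r>3/2$, but not that plain clipping fails there.

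## 3. Error Decomposition

We write $A_\lambda=\lambda I+A$ for an operator $A$. The operator and Hilbert–Schmidt norms on $\mathcal H_K$ are $\|\cdot\|$ and $\|\cdot\|_{HS}$. Recall that $\|L\|\le1$ and $\|f\|_Q=\|L^{1/2}f\|_K$ for $f\in\mathcal H_K$. Definition 1 gives, for all $u\ge0$,
$$(u+\lambda)|g_\lambda(u)|\le2b,\qquad(u+\lambda)^r|1-ug_\lambda(u)|\le c_r\lambda^r, \tag{3}$$
where $c_r=2^r(b+1+\gamma_r)$. We need two classical facts.

**Lemma 1** (Cordes inequality; see Furuta, 1989). *For bounded positive operators $A,A'$ and $0\le t\le1$, we have $\|A^tA'^{\,t}\|\le\|AA'\|^t$.*

**Lemma 2.** *If $A,A'$ are positive Hilbert–Schmidt operators with operator norms at most $2$, and $t\ge1$, then $\|A^t-A'^{\,t}\|_{HS}\le t2^{t-1}\|A-A'\|_{HS}$.*

*Proof.* Take orthonormal eigenbases with $A\phi_i=a_i\phi_i$ and $A'\phi_j'=a_j'\phi'_j$. Then $\langle(A^t-A'^{\,t})\phi'_j,\phi_i\rangle=(a_i^t-a_j'^{\,t})\langle\phi'_j,\phi_i\rangle$. Use $|a_i^t-a_j'^{\,t}|\le t2^{t-1}|a_i-a'_j|$, square, and sum over $i,j$. ∎

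The next proposition covers the algorithm with imputation and, by taking $\Delta=0$, the clipped algorithm.

**Proposition 1.** *Let Assumption 1 hold. Let $\Delta$ be any positive Hilbert–Schmidt operator with $\|\Delta\|\le\lambda/(4b)$, and let $\hat f$ solve (2). Put $T=T[\hat w]+\Delta$, $\xi=Y[\hat w]-T[\hat w]f_\rho$ and $\mu=\ell\lambda$. Define*
$$J_1=\mu^{-1/2}\|L_\mu^{-1/2}(L-T)\|,\quad J_2=\|L_\mu^{-1/2}\xi\|_K,\quad J_3=\|L-T\|_{HS},\quad\Gamma=\sqrt\ell\,(1+J_1).$$
*Then*
$$\|\hat f-f_\rho\|_Q\le4b\Gamma^2J_2+2c_rR\cdot\begin{cases}\Gamma^3\lambda^r,&r\le3/2,\\ \Gamma\big(\lambda^r+s2^{s-1}\lambda^{1/2}J_3\big),&r>3/2.\end{cases}$$

*Proof.* We first compare $L$ with $T$. For $f\in\mathcal H_K$, let $a=\|L_\mu^{1/2}f\|_K$ and $a'=\|T_\mu^{1/2}f\|_K$. Since $\sqrt\mu\|f\|_K\le a'$,
$$a^2=a'^2+\langle L_\mu^{-1/2}(L-T)f,\,L_\mu^{1/2}f\rangle_K\le a'^2+J_1a'a .$$
Hence $a\le(1+J_1)a'$. As $T_\mu\preceq\ell\,T_\lambda$, we obtain
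$$\|L_\mu^{1/2}T_\lambda^{-1/2}\|=\|T_\lambda^{-1/2}L_\mu^{1/2}\|\le\Gamma. \tag{4}$$

Let $e=\hat f-f_\rho$. We have $Y[\hat w]+\Delta\hat f=\xi+\Delta e+Tf_\rho$, so (2) becomes
$$e=g_\lambda(T)\xi+g_\lambda(T)\Delta e-(I-g_\lambda(T)T)f_\rho .$$
By (3) and (4),
$$\|T_\lambda^{1/2}e\|_K\le2b\Gamma J_2+2b\lambda^{-1}\|\Delta\|\,\|T_\lambda^{1/2}e\|_K+c_rR\lambda^r\|T_\lambda^{-s}L^s\|.$$
The middle term is at most half of the left side. Absorbing it and using (4) again gives
$$\|e\|_Q\le4b\Gamma^2J_2+2c_rR\,\Gamma\lambda^r\|T_\lambda^{-s}L^s\|. \tag{5}$$

*Case 1: $r\le3/2$.* Write
$$T_\lambda^{-1}L=T_\lambda^{-1}T+T_\lambda^{-1/2}\big(T_\lambda^{-1/2}L_\mu^{1/2}\big)L_\mu^{-1/2}(L-T).$$
Its norm is at most $1+\Gamma\sqrt\ell J_1\le\Gamma^2$. Lemma 1 gives $\|T_\lambda^{-s}L^s\|\le\Gamma^{2s}\le\Gamma^2$.

*Case 2: $r>3/2$.* If $J_3\le1$, then $\|T\|\le2$. Writing $L^s=T^s+(L^s-T^s)$ and using Lemma 2, we get
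$$\|T_\lambda^{-s}L^s\|\le1+s2^{s-1}\lambda^{-s}J_3 .$$
If $J_3>1$, this still holds, because the left side is at most $\lambda^{-s}$.

Substituting these bounds into (5) completes the proof. ∎

## 4. Proofs of Main Results

The symbol $\lesssim$ hides constants independent of $n$ and $\delta$.

### 4.1 Convergence analysis of spectral algorithms with clipped weights

We use the following form of Bernstein's inequality.

**Lemma 3** (Pinelis, 1994; Smale and Zhou, 2007, Lemma 2). *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. in a separable Hilbert space, with $\|\zeta_1\|\le\tilde M$ almost surely. With confidence at least $1-\delta/4$,*
$$\Big\|\frac1n\sum_{i=1}^n\zeta_i-\mathbb E\zeta_1\Big\|\le\frac{2\tilde M\ell}n+\sqrt{\frac{2\ell\,\mathbb E\|\zeta_1\|^2}n}.$$

Let $N_x(\lambda)=\|L_\lambda^{-1/2}K_x\|_K^2$. This is nonincreasing in $\lambda$, is at most $1/\lambda$, and has $Q$-integral $\mathcal N(\lambda)$. Define
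$$\hat L=\mathbb E\,T[\hat w],\qquad\mathcal N_D(\lambda)=\int\hat w(x)N_x(\lambda)\,dQ(x),\qquad\mathcal S=\sqrt{\frac{\mathcal N_D(\lambda)}n}+\frac D{n\sqrt\lambda}.$$
Keeping $\hat w$ inside the integral, instead of bounding it by $D$, avoids a loss in the variance.

**Proposition 2.** *With confidence at least $1-\delta/2$, the following bounds hold for every $\Delta$ allowed in Proposition 1:*
$$J_1\le\frac{2\mathcal S}{\sqrt\lambda}+\frac{Q(w>D)}\lambda+1,\qquad J_2\le4M\sqrt\ell\,\mathcal S,\qquad\|\hat L-T[\hat w]\|_{HS}\le2\sqrt{1+\lambda}\;\ell\,\mathcal S .$$

*Proof.* The variable $\zeta=\hat w(x)L_\mu^{-1/2}(K_x\otimes K_x)$ satisfies $\|\zeta\|_{HS}\le D/\sqrt\mu$. Since $\hat w^2\,dP\le\hat w\,dQ$, it also satisfies $\mathbb E\|\zeta\|_{HS}^2\le\mathcal N_D(\lambda)$. Lemma 3, with $\mu=\ell\lambda$, gives
$$\|L_\mu^{-1/2}(\hat L-T[\hat w])\|_{HS}\le2\sqrt\ell\,\mathcal S. \tag{6}$$
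The third bound follows because $\|L_\mu\|\le\ell(1+\lambda)$. Next,
$$\|L-\hat L\|_{HS}\le\int(w-D)_+\,dP\le Q(w>D). \tag{7}$$
The first bound follows from (6), (7) and the identity $L-T=(\hat L-T[\hat w])+(L-\hat L)-\Delta$.

Finally, $\hat w(x)(y-f_\rho(x))L_\mu^{-1/2}K_x$ has mean zero, norm at most $2MD/\sqrt\mu$, and second moment at most $4M^2\mathcal N_D(\lambda)$. A second use of Lemma 3 bounds $J_2$. ∎

**Proposition 3.** *Let Assumption 1 hold. Suppose $\lambda\le1$, $\mathcal S\lesssim\lambda^r$ and $Q(w>D)\lesssim\lambda^{s+1}$. Then $\|f^{\hat w}_{\mathbf z,\lambda}-f_\rho\|_Q\lesssim\lambda^r\ell^{3/2}$ on an event of probability at least $1-\delta$. The event does not depend on the filter, and the constant depends on the filter only through $b$ and $\gamma_r$.*

*Proof.* Take $\Delta=0$. Proposition 2 and (7) give $\Gamma\lesssim\sqrt\ell$, $J_2\lesssim\sqrt\ell\,\lambda^r$ and $J_3\lesssim\ell\lambda^r$. Apply Proposition 1. ∎

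To bound $\mathcal N_D$, note that $N_x(\lambda)\le\lambda^{-1/q}N_x(\lambda)^{1-1/q}$ for $q\ge1$. Hölder's inequality and Assumption 2 then give
$$\mathcal N_D(\lambda)\le C_0\|w\|_{L^q(Q)}\,\lambda^{-\beta-(1-\beta)/q}. \tag{8}$$

**Proof of Theorem 1(a) and (b).** By Jensen's inequality and Assumption 3, $\int w^k\,dQ\le\frac12(k+1)!\,C^{k-1}\sigma^2$ for all integers $k\ge1$. Summing the exponential series yields
$$\int e^{w/(2C)}\,dQ\le1+\frac{3\sigma^2}{2C}.$$
Hence $Q(w>D)\lesssim e^{-D/(2C)}$, and $\|w\|_{L^q(Q)}\lesssim q$ uniformly in $q\ge1$.

If $\beta=1$, use (8) with $q=1$. If $\beta<1$, use it with $q=\log n$, noting that $\lambda\ge1/n$ implies $\lambda^{-1/q}\le\exp(1)$. In both cases
$$\mathcal N_D(\lambda)/n\lesssim\lambda^{-\beta}/n_\beta=\lambda^{2r}.$$
Also $D/(n\sqrt\lambda)\le\lambda^r\lambda^{s+\beta}\log^2n\lesssim\lambda^r$, and $Q(w>D)$ decays faster than every power of $n$. Proposition 3 proves (a).

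For (b), the event $\max_iw(x_i)\le D$ fails with probability at most $nP(w>D)\le nQ(w>D)$. On this event $f^w_{\mathbf z,\lambda}=f^{\hat w}_{\mathbf z,\lambda}$.

The mean of $\bar m=\frac1n\sum_i\hat w(x_i)$ lies in $[1-Q(w>D),1]$. For large $n$, Hoeffding's inequality therefore gives $\bar m\in[1/2,2]$ except with probability at most $2e^{-n/(8D^2)}$. When both events hold,
$$f^{\bar w}_{\mathbf z,\lambda}=\tilde g_\lambda(T[\hat w])Y[\hat w],\qquad\tilde g_\lambda(u)=g_\lambda(u/\bar m)/\bar m .$$
The function $\tilde g_\lambda$ is a filter with constants $2b$ and $2^\nu\gamma_\nu$. Proposition 3 applies to all such filters on one event, which proves (b). ∎

### 4.2 Convergence analysis of spectral algorithms with imputation

**Lemma 4.** *Let $n\ge\omega(1)$. For every $\lambda\in(0,1]$,*
$$\min\Big\{\psi_n(\lambda),\sqrt{V(\lambda)/n}\Big\}\le\mathcal R_n\le2^r\max\Big\{\psi_n(\lambda),\sqrt{V(\lambda)/n}\Big\}.$$

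*Proof.* The function $\psi_n$ is increasing and $V$ is nonincreasing. If $\lambda\le\lambda_n$, then $\psi_n(\lambda)\le\mathcal R_n$. Otherwise $V(\lambda)\le V(\lambda_n)\le n\mathcal R_n^2$. This proves the left inequality.

For the right one, note that $\psi_n(\lambda_n/2)\ge2^{-r}\mathcal R_n$, which settles the case $\lambda\ge\lambda_n/2$. For smaller $\lambda$, the minimality of $\lambda_n$ gives $V(\lambda)\ge V(\lambda_n/2)>n\psi_n(\lambda_n/2)^2$. ∎

**Lemma 5.** *Let Assumptions 2 and 4 hold.*

*(i) For every nondecreasing $F\ge0$, we have $\int F(w)\,dQ\le\int_0^1F(\omega(t))\,dt$.*

*(ii) If $0<\lambda\le1$ and $D=\omega(\lambda)$, then $\mathcal N_D(\lambda)\le(2C_0+2)V(\lambda)$.*

*Proof.* (i) Fix $u$, and let $t_0$ be the length of $\{t:\omega(t)>u\}$. Every $t\in(t_0,1]$ has $\omega(t)\le u$, so $Q(w>u)\le t$. Thus $Q(w>u)\le t_0$, which is the required stochastic domination.

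(ii) Put $k=\lfloor\lambda^{-\beta}\rfloor$ and $\omega_j=\omega(j\lambda)$. Pointwise,
$$\hat w\le\omega_k+\sum_{j=2}^k(\omega_{j-1}-\omega_j)\mathbf 1_{\{w>\omega_j\}} .$$
The $Q$-integral of $N_x(\lambda)$ is at most $j$ over $\{w>\omega_j\}$, and at most $2C_0k$ over $\mathcal X$. Hence
$$\mathcal N_D(\lambda)\le2C_0k\omega_k+\sum_{j=2}^kj(\omega_{j-1}-\omega_j).$$
We have $k\omega_k\le V(\lambda)$, and summation by parts bounds the last sum by $2V(\lambda)$. ∎

**Proof of Theorem 2(a).** In this proof, hidden constants depend only on $b,\gamma_r,r,M,R,C_0$. We have
$$D\le V(\lambda_n)\le n\mathcal R_n^2,\qquad\mathcal R_n\le\lambda_n^{1/2},\qquad Q(w>D)\le\lambda_n .$$
By Lemma 5(ii), $\mathcal N_D(\lambda)\le\mathcal N_D(\lambda_n)\lesssim n\mathcal R_n^2$. It follows that $\mathcal S\lesssim\mathcal R_n$. On the event of Proposition 2,
$$\Gamma\lesssim\sqrt\ell,\qquad J_2\lesssim\sqrt\ell\,\mathcal R_n,\qquad\|\hat L-T[\hat w]\|_{HS}\lesssim\ell\,\mathcal R_n. \tag{9}$$
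Since $\lambda^r\lesssim\mathcal R_n$, Proposition 1 proves the claim for $r\le3/2$. This holds both for the stated $\Delta$ and for $\Delta=0$.

For $r>3/2$ we must also bound $J_3$. Decompose
$$L-T=\big(L-\hat L-\mathbb ET[d]\big)+\big(\hat L-T[\hat w]\big)+\big(\mathbb ET[d]-T[d]\big)+(1-\vartheta)T[d]. \tag{10}$$
By Lemma 5(i) and (1), $\int\min\{1,w/B\}\,dQ\le\tau_n$. Consequently
$$Q(w>B)\le\tau_n,\qquad\int d^2\,dP\le\int\min\{w,B\}\,dQ\le n\tau_n^2 .$$

Since $0\le w-\hat w-d\le w\mathbf 1_{\{w>B\}}$, the first term of (10) has Hilbert–Schmidt norm at most $\tau_n$. The second term is bounded in (9).

As $d\le B=n\tau_n$, two uses of Lemma 3 show that, with confidence at least $1-\delta/2$,
$$\|\mathbb ET[d]-T[d]\|_{HS}\le4\tau_n\ell,\qquad|\bar d-\mathbb E\bar d|\le4\tau_n\ell .$$
This bounds the third term. For the last term, we use $\mathbb E\bar d\le Q(w>D)\le\lambda_n$ to get
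$$\|(1-\vartheta)T[d]\|_{HS}\le(1-\vartheta)\bar d=(\bar d-\lambda_n)_+\le4\tau_n\ell .$$

Therefore $\lambda^{1/2}J_3\lesssim\ell\,(\tau_n\lambda_n^{1/2}+\mathcal R_n)\lesssim\ell\,\mathcal R_n$. Proposition 1 completes the proof. ∎

**Proof of Theorem 3(a).** Let $q\ge1$. By (8), $\mathcal N_D(\lambda)\lesssim\lambda^{-\beta_q}=n\lambda^{2r}$, so $\mathcal S\lesssim\lambda^r$. Since $D=\lambda^{-s-\beta_q}$ and $q\beta_q\ge1$, Markov's inequality gives
$$Q(w>D)\le A\lambda^{qs+q\beta_q}\le A\lambda^{s+1}.$$
Proposition 3 now gives the claim.

Let $q<1$. Markov's inequality gives Assumption 4 with $\omega(t)=(A/t)^{1/q}$. Since $\sum_jj^{-1/q}$ converges, $V(\lambda)\lesssim\lambda^{-1/q}$. Equation (1) gives $\tau_n\le A(n\tau_n)^{-q}/(1-q)$, so $\tau_n\lesssim n^{-q/(1+q)}$.

Put $\lambda_*=n^{-1/(2\bar r+1/q)}$. Comparing exponents shows that
$$n^{-q/(1+q)}\le\lambda_*^{\bar r-1/2} \tag{11}$$
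is equivalent to $\bar r(1-q)\le(3+q)/2$. Thus (11) holds, with equality when $\bar r=r_q$. Both $\psi_n(\lambda_*)$ and $\sqrt{V(\lambda_*)/n}$ are therefore $\lesssim\lambda_*^{\bar r}$. Lemma 4 and Theorem 2(a) give the claim. For the finitely many $n<\omega(1)$, we take $\hat f=0$ and enlarge the constant. ∎

### 4.3 Minimax lower bounds

All problems in this subsection have labels $y\in\{-M,M\}$, so the regression function determines the conditional distribution. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence shows that two random signs with means $a,a'\in[-\frac12,\frac12]$ satisfy
$$\mathrm{KL}\le\tfrac43(a-a')^2. \tag{12}$$
We use the following version of Assouad's lemma (see Tsybakov, 2009).

**Lemma 6.** *Consider problems $(P_\varsigma,Q_\varsigma,f_\varsigma)$ indexed by $\varsigma\in\{\pm1\}^k$, with $\|f_\varsigma\|_\infty\le M/2$. Suppose there are distinct points $x^1,\dots,x^k$ and numbers $p_j,\theta_j>0$ with $Q_\varsigma(\{x^j\})=p_j$ and $f_\varsigma(x^j)=\varsigma_j\theta_j$. Suppose also that*
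$$\mathrm{KL}(P_\varsigma,P_{\varsigma'})+\frac4{3M^2}\int(f_\varsigma-f_{\varsigma'})^2\,dP_\varsigma\le\frac1{2n} \tag{13}$$
*whenever $\varsigma$ and $\varsigma'$ differ in one coordinate. Then $(\frac18\sum_jp_j\theta_j^2)^{1/2}$ is a minimax lower bound.*

*Proof.* By the chain rule, (12) and Pinsker's inequality, the sample laws of neighboring problems are within total variation distance $1/2$. Let $\hat\varsigma_j$ be the sign of $\hat f(x^j)$. Under the uniform prior on $\varsigma$, each event $\{\hat\varsigma_j\ne\varsigma_j\}$ has probability at least $1/4$. So for some $\varsigma$ the variable
$$Z=\frac{\sum_jp_j\theta_j^2\mathbf 1_{\{\hat\varsigma_j\ne\varsigma_j\}}}{\sum_jp_j\theta_j^2}\in[0,1]$$
has mean at least $1/4$, and hence $\Pr(Z\ge1/8)\ge1/7$. Finally, $\|\hat f-f_\varsigma\|_{Q_\varsigma}^2\ge Z\sum_jp_j\theta_j^2$. ∎

**Proof of Theorem 1(c).** Fix $a\in(1,1/\beta)$ and let $\mathcal X=\{0\}\cup\{1/j:j\ge1\}$. Set $K(1/j,1/j)=j^{a-1/\beta}$, and let all other values of $K$ be zero. The diagonal values tend to zero, so $K$ is a Mercer kernel.

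Define $Q(\{1/j\})=p_j=p_1j^{-a}$, with $p_1$ chosen so that $\sum_jp_j=1/2$. Define $P(\{1/j\})=p_j/(1+\log j)$. Both measures put their remaining mass at $0$. Thus $w(1/j)=1+\log j$ and $w(0)\le1$.

The nonzero eigenvalues of $L$ are $u_j=p_1j^{-1/\beta}$, with eigenfunctions $\mathbf 1_{\{1/j\}}$. Hence
$$\mathcal N(\lambda)\le\int_0^\infty\frac{dt}{1+\lambda t^{1/\beta}}\le C_0\lambda^{-\beta}.$$
Also $\int e^{(a-1)w/2}\,dQ<\infty$, so $\|w\|_{L^q(Q)}\le a_1q$ for some $a_1$ and all $q\ge1$. Since $(p-1)^{p-1}\le e^{p-1}(p-1)!$, Assumption 3 holds with $C=\sigma^2=ea_1/\alpha$.

Let $k=\lceil(n/\log n)^{\beta/(2r+\beta)}\rceil$. For $0<c\le\min\{R,M/2\}$, define
$$f_\varsigma=\sum_{k<j\le2k}\varsigma_j\theta_j\mathbf 1_{\{1/j\}},\qquad p_j\theta_j^2=c^2u_{2k}^{2r}/k .$$
Then $\|f_\varsigma\|_\infty\le\|f_\varsigma\|_K\le\|L^{-r}f_\varsigma\|_Q\le c$. The left side of (13) is at most
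$$\frac{16c^2}{3M^2}\cdot\frac{k^{-(2r+\beta)/\beta}}{1+\log k}\lesssim\frac{c^2}n .$$
So (13) holds for a sufficiently small $c$ independent of $n$. Lemma 6 gives the lower bound $cu_{2k}^r/\sqrt8$, which is of order $(\log n/n)^{r/(2r+\beta)}$. ∎

**Proof of Theorem 2(b).** Put
$$h=\max\{\lambda_n^s,\tau_n\},\quad m=\lambda_n/2,\quad k=\lfloor m^{-\beta}\rfloor,\quad a_j=\sqrt{\omega(jm)/V(m)}\quad(1\le j\le k).$$
Then $\mathcal R_n^2=2h^2m$ and $\sum_ja_j^2=1$. By the minimality of $\lambda_n$,
$$V(m)>n\psi_n(m)^2\ge4^{-s}nh^2m. \tag{14}$$

*Step 1: the kernel and the marginals.* Let
$$E=\{t\in(0,\lambda_n]:\omega(t)\ge nh^2/2\}.$$
This is an interval, possibly empty. Let $\mathcal X$ be the disjoint union of $\{0,1,\dots,k\}$ and $\overline E\times\{\pm1\}^k$. With $e_0,\dots,e_k$ the standard basis of $\mathbb R^{k+1}$, define
$$\Phi(j)=e_j,\qquad\Phi(t,z)=\frac1{\sqrt2}\Big(e_0+\sum_{j=1}^ka_jz_je_j\Big),\qquad K(x,x')=\langle\Phi(x),\Phi(x')\rangle .$$
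This is a Mercer kernel with $K(x,x)=1$. We identify $\mathcal H_K$ with $\mathbb R^{k+1}$ through $f(x)=\langle f,\Phi(x)\rangle$.

Let $\eta:E\to[0,\frac12]$ be a function to be chosen in Step 3. The test marginal $Q_\varsigma$ is defined as follows.

- Each of the points $1,\dots,k$ has mass $m/8$.
- On $E\times\{\pm1\}^k$, the coordinate $t$ has density $1/16$. Given $t$, the signs $z_j$ are independent with means $\varsigma_j\eta(t)$.
- The point $0$ has the remaining mass $p_0$.

Since $|E|\le2m$ and $km\le1$, we have $1-p_0\le(k+1)m/8\le1/4$.

Set $w(j)=\omega(jm)$ for $j\ge1$, and $w(t,z)=\omega(t)$. Define $dP_\varsigma=dQ_\varsigma/w$ away from $0$, and put the remaining mass at $0$. As $\omega\ge1$, that mass is at least $p_0$, and it does not depend on $\varsigma$. Hence $w(0)\le1$, and all the problems have the same density ratio.

*Step 2: Assumptions 2 and 4.* The set $\{w>\omega(t)\}$ contains only points $j\ge1$ with $jm<t$ and points $(t',z)$ with $t'<t$. Its test mass is at most $t/8+t/16\le t$, so Assumption 4 holds.

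The integral operator $L^\varsigma$ of $Q_\varsigma$ has trace $1$ and largest eigenvalue $\Lambda\ge p_0$. Its other $k$ eigenvalues therefore sum to at most $km$. Using $u/(u+\lambda)\le(u/\lambda)^\beta$ and the concavity of $u^\beta$, we obtain
$$\mathcal N(\lambda)\le(1+km^\beta)\lambda^{-\beta}\le2\lambda^{-\beta}.$$

*Step 3: the regression functions.* Let $U_\varsigma=\operatorname{diag}(1,\varsigma_1,\dots,\varsigma_k)$. Then $L^\varsigma=U_\varsigma GU_\varsigma$, where $G$ is the operator for $\varsigma=(1,\dots,1)$. Put $\eta_p=\frac1{16}\int_E\eta(t)^p\,dt$. For distinct $i,j\ge1$,
$$G_{0j}=\tfrac12a_j\eta_1,\qquad G_{ij}=\tfrac12a_ia_j\eta_2,\qquad m/8\le G_{jj}\le1/4 .$$

Let $c=16^{-s}\min\{R,M/2\}$. We will choose $\eta$ and a vector $\theta\in\mathbb R^{k+1}$ so that each $f_\varsigma=U_\varsigma\theta$ satisfies Assumption 1 and
$$\|\theta\|_K\le c,\qquad cha_j/384\le\theta_j\le cha_j\quad(1\le j\le k). \tag{15}$$

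*Case 1: $\tau_n\le\lambda_n^s$.* Take $\eta=0$ and $\theta=ch\sum_ja_je_j$. Then (15) holds. The matrix $G$ is diagonal with $G_{jj}\ge\lambda_n/16$, so $\|G^{-s}\theta\|_K\le16^sc\le R$.

*Case 2: $\tau_n>\lambda_n^s$.* Here $h=\tau_n$. We take $f_\varsigma$ to be a leading eigenfunction of $L^\varsigma$. Such a function has every order of regularity, yet it depends on inputs that are rarely observed. Set
$$\eta(t)=\frac12\min\Big\{1,\frac{\omega(t)}{n\tau_n}\Big\}.$$

We first estimate $\eta_1$. By the definition of $E$, the set $(0,\lambda_n]\setminus E$ contributes at most $\tau_n/2$ to the integral in (1). On $(\lambda_n,1]$ we have $\omega(t)\le V(\lambda_n)\le n\tau_n^2\lambda_n$, so this interval contributes at most $\lambda_n(1-\lambda_n)\tau_n\le\tau_n/4$. Thus $E$ contributes at least $\tau_n/4$, and
$$\tau_n/128\le\eta_1\le\tau_n/32 .$$

Since $G$ is symmetric with nonnegative entries, it has a unit eigenvector $v$ for $\Lambda$ with nonnegative entries. From
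$$p_0\le\Lambda=\langle Gv,v\rangle\le p_0v_0^2+1-p_0$$
we get $v_0^2\ge2/3$. For $j\ge1$, the eigenvalue equation reads
$$(\Lambda-G_{jj})v_j=\frac{a_j}2\Big(\eta_1v_0+\eta_2\sum_{i\ge1,\,i\ne j}a_iv_i\Big).$$
Here $\frac12\le\Lambda-G_{jj}\le1$ and $\eta_2\le\eta_1$, and the sum lies in $[0,1]$. Hence $a_j\eta_1/3\le v_j\le2a_j\eta_1$, and $\theta=cv$ satisfies (15). Moreover,
$$\|(L^\varsigma)^{-s}f_\varsigma\|_K=c\Lambda^{-s}\le(4/3)^sc\le R .$$

*Step 4: condition (13).* Let $\varsigma$ and $\varsigma'$ differ in coordinate $j$. In Case 1 the training marginals coincide. In Case 2, (12) and (1) give
$$\mathrm{KL}(P_\varsigma,P_{\varsigma'})\le\int_E\frac43\,\frac{(2\eta(t))^2}{16\,\omega(t)}\,dt\le\frac1{12n\tau_n}\int_0^1\min\Big\{1,\frac{\omega(t)}{n\tau_n}\Big\}\,dt=\frac1{12n}.$$

The function $(f_\varsigma-f_{\varsigma'})^2$ equals $4\theta_j^2$ at the point $j$, equals $2\theta_j^2a_j^2$ at the points $(t,z)$, and vanishes elsewhere. By the definition of $E$, the points $(t,z)$ have total training mass at most $1/(8nh^2)$. Using (14) and (15),
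$$\int(f_\varsigma-f_{\varsigma'})^2\,dP_\varsigma\le\frac{c^2h^2m}{2V(m)}+\frac{c^2}{4n}\le\frac{4^sc^2}n\le\frac{M^2}{4n}.$$
The left side of (13) is therefore at most $\frac1{12n}+\frac1{3n}<\frac1{2n}$.

Since $\|f_\varsigma\|_\infty\le c\le M/2$, Lemma 6 applies with $p_j=m/8$. By (15), the resulting lower bound is at least
$$\frac{ch\sqrt m}{8\cdot384}=\frac{c\,\mathcal R_n}{3072\sqrt2}.$$
This completes the proof. ∎

**Proof of Theorem 3(b).** Let $\lambda_*=n^{-1/(2\bar r+\beta_q)}$ and $t_1=n^{-q/(1+q)}$. Let $t_0=\lambda_*^{1-\beta}$ if $q\ge1$, and $t_0=\lambda_*$ if $q<1$. Define
$$\omega=\max\big\{1,\ t_0^{-1/q}\mathbf 1_{(0,t_0]},\ t_1^{-1/q}\mathbf 1_{(0,t_1]}\big\}.$$
Then $\omega(1)=1$ and $\int_0^1\omega^q\le3$. By Lemma 5(i), Assumption 4 with this $\omega$ implies $\int w^q\,dQ\le A$.

The choice of $t_0$ gives $V(\lambda_*)\ge\frac12\lambda_*^{-\beta_q}=\frac12n\lambda_*^{2\bar r}$. Since $nt_1=t_1^{-1/q}$, the right side of (1), evaluated at $t_1$ in place of $\tau_n$, is at least $t_1$. Hence $\tau_n\ge t_1$.

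It follows that $\psi_n(\lambda_*)\ge\lambda_*^{\bar r}$. This is immediate when $\bar r=r$, and otherwise follows from equality in (11). Lemma 4 now gives $\mathcal R_n\ge\lambda_*^{\bar r}/\sqrt2$. The constant in Theorem 2(b) does not depend on $\omega$, so the claim follows. ∎

**Remark.** Suppose that $P$ is known as well as $w$. Then Theorem 2 holds with $\tau_n$ replaced by $0$ in $\psi_n$. For the upper bound, use $\Delta=L-\hat L$ in (2). By (7), this operator is allowed in Proposition 1. Moreover $L-T=\hat L-T[\hat w]$, so (9) already bounds $J_3$. For the lower bound, only Case 1 occurs, and its marginals do not depend on $\varsigma$. The saturation at $r_q$ is therefore the cost of not knowing the training marginal.
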